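# One-Bit Life-Long Matrix Completion under Classification Noise via Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study life-long matrix completion when an entry reveals only its sign. The columns of an $m\times n$ matrix of rank $r$ arrive one at a time, both latent factors are hidden, and each sign is permanently flipped with probability $\eta<1/2$. For Gaussian row factors, we show that adaptive queries make a column almost as cheap as it would be if the row factors were known. For *arbitrary* columns, we give a polynomial-time algorithm that completes all but $\mathrm{poly}(r,1/\epsilon,1/(1-2\eta),\log mn)$ columns to error $\epsilon$, at an amortized cost of $\tilde O(r/(1-2\eta)^2)$ queries each. For random columns and $r\ge3$, after a short warm-up we spend $\tilde O((r+mr/t)/(1-2\eta)^2)$ queries on column $t$ and predict *every* other entry correctly. Without noise, this recovers the sign matrix exactly, and the learning curve is optimal up to logarithmic factors. An algorithm limited to uniform samples and full columns needs $\Omega(mn)$ queries for the same task.

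## 1 Introduction

A life-long learner meets related tasks one after another, and later tasks should cost less than earlier ones [BBV15]. Balcan and Zhang [BZ16], building on [KS14], studied this idea for matrix completion. Their algorithm samples a few entries of each arriving column, and then either completes it from a dictionary or reads it in full. They closed by asking for guarantees under noise models from classification, such as random classification noise.

Classification noise acts on labels, and many applications supply only labels. A user likes or dislikes a movie, and a student passes or fails a question. Each column is then a halfspace and each row is an example. Active learning fits a halfspace to error $\epsilon$ with about $r\log(1/\epsilon)$ labels, where passive learning needs about $r/\epsilon$ [BBZ07, ABL14, YZ17]. So adaptivity might save far more here than the logarithmic factors it saves for incoherent real-valued matrices.

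The obstacle is that nobody observes the features of the examples. An active learner queries rows near the decision boundary, but those rows must be located from earlier columns, which were themselves located from inexact rows. The errors could therefore accumulate. If the columns lack diversity, the features cannot be identified at all.

**Our Contributions:** We overcome both difficulties for Gaussian row factors.

- For arbitrary columns, we match the label cost of learning with known features, up to logarithmic factors and a learning cost that depends only polylogarithmically on $n$ (Theorem 4). No diversity or condition number assumption is needed.
- For random columns, we recover the sign matrix exactly from nearly linearly many queries. Under noise, all errors are confined to the queried entries (Theorem 6). The key fact is a spectral gap: every error pattern is damped, except for changes of basis, which affect no sign.
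- We prove that the noiseless learning curve is optimal up to logarithmic factors. Exact recovery needs $\Omega(mn)$ queries if the columns are arbitrary, or if sampling is restricted as in [BZ16] (Theorem 12).

## 2 Preliminaries

**Notations:** Let $\mathbb S$ be the unit sphere of $\mathbb R^r$, $r\ge3$. We write $[x]=x/\|x\|$, $\theta(x,y)$ for the angle between vectors, and $P_{x^\perp}$ for the projection orthogonal to $x$. For a random vector, $\|\mathbf e\|_q=(\mathbb E\|\mathbf e\|^q)^{1/q}$. The letters $c,C$ and the notation $O(\cdot)$ involve absolute constants. Given a failure probability $\delta$, put
$$\beta=1-2\eta,\qquad \ell=\lceil C_0\log(mnr/(\beta\delta))\rceil,\qquad K=\ell^{20}.$$
Here $C_0$ is so large that $\sqrt\ell$ exceeds every absolute constant below and $mnr/\delta\le e^{\ell/20}$. The notation $\tilde O$ hides a fixed power of $\ell$, which we have not optimized. Running times count real arithmetic operations. Facts 1–5 are standard and are stated in Appendix B.

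### 2.1 Problem Setup

The hidden matrix is $L=UV^\top$, where $U\in\mathbb R^{m\times r}$ has independent standard Gaussian entries and $V$ is chosen independently of $U$. The target is $S_{it}=\operatorname{sign}L_{it}$. Positive scalings do not change signs. We may therefore take the rows $u_i$ of $U$ to be uniform on $\mathbb S$, and the rows $v_t$ of $V$ to be unit vectors.

**Noise Model:** Querying $(i,t)$ returns $M_{it}=\xi_{it}S_{it}$. The signs $\xi_{it}$ are independent of each other and of $U,V$, and equal $-1$ with probability $\eta$. Repeating a query gives the same answer. The algorithm knows $m,n,r,\eta$.

**Sampling Model:** When column $t$ arrives, the algorithm queries its entries adaptively and outputs a completion. It never returns to that column.

## 3 Main Results

We first analyze a subroutine used by both algorithms. We then treat arbitrary columns and random columns in turn.

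### 3.1 Locating a Column with Inexact Features

An *anchor* is a row with an estimated position $\hat u\in\mathbb S$. Let $y$ denote its noisy label in the current column. Put $\phi(x)=(1-x^2)_+^2$. For uniform $u$ and $z=\sqrt r\langle u,v\rangle$, let $Z_h=\mathbb E|\phi'(z/h)|/h$. By Fact 1(a), $c\le Z_h\le C$ for $h\le1$.

> **Algorithm 1: Locating a Column**
>
> **Step$(w,b)$.** Set $h=Kb$ and take $N=\lceil K^3r/(\beta^2b)\rceil$ anchors. Return
> $$\Big[w+\frac{r-1}{Z_h\sqrt r\,\beta N}\sum_{i=1}^N y_i\,\phi\big(\sqrt r\langle\hat u_i,w\rangle/h\big)\,\hat u_i\Big].$$
> Query $y_i$ only if its weight is nonzero. If more than $\ell Nh$ queries are needed, stop and return $w$.
>
> **Locate$(\rho)$.** Set $w=[\sum y_i\hat u_i]$, summing over $\lceil K^7r/\beta^2\rceil$ anchors. For $b=K^{-3},K^{-3}/2,\dots$, while $b\ge\rho$, replace $w$ by Step$(w,b)$, using new anchors each time. Return $w$.

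For $\rho\ge1/m$, Locate makes $\tilde O(r/\beta^2)$ queries among $\tilde O(r/(\beta^2\rho))$ anchors. Shrinking bands come from margin-based active learning [BBZ07, ABL14], and the update is a gradient step for the smoothed maximum score [Hor92]. What we add is a description of how the anchors' errors pass to the column.

A *tangent field* is a map $g:\mathbb S\to\mathbb R^r$ with $g(u)\perp u$. With $\bar u$ uniform on $\mathbb S\cap v^\perp$, define
$$T_\tau g(v)=(r-1)\,\mathbb E\big[\bar u\,\langle g(\sqrt{1-\tau^2}\,\bar u+\tau v),v\rangle\big],\qquad T=T_0,\qquad T^{(h)}=\mathbb E_z\Big[\frac{|\phi'(z/h)|}{hZ_h}\,T_{z/\sqrt r}\Big].$$
Thus $T^{(h)}$ is an average of operators $T_\tau$ with $|\tau|\le h/\sqrt r$.

The substitution $(u,v)\mapsto(Au,A^{-\top}v)$ preserves signs, so we measure errors relative to an invertible matrix $A$, called the *frame*. Suppose the anchors are independent copies of $(u,\mathbf e,\hat u,s,y)$. Here $u$ is uniform, $\mathbf e\perp u$, $\mathbb E\|\mathbf e\|^2\le1$, $s=\pm1$, and $y=\xi s$ with independent noise $\xi$. We call the anchors *$(a,b)$-good for $v$* if:

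1. except with probability $b^4/r^2$, we have $\hat u=[A(u+\mathbf e)]$, $\|\mathbf e\|\le3a$ and $\sqrt r|\langle\mathbf e,v\rangle|\le\ell a$;
2. $\Pr[s\ne\operatorname{sign}\langle u,v\rangle]\le b/K$.

Write $\bar{\mathbf e}(u)=\mathbb E[\mathbf e\mid u]$.

**Lemma 1 (Error Propagation).** *Let $\|A-I\|\le1/K$, $1/m\le b\le K^{-3}$ and $a\le\min\{b,K^{-2}r^{-1/2}\}$. Fix $v$ and $w=[A^{-\top}(v+\mathbf f)]$ with $\mathbf f\perp v$ and $\|\mathbf f\|\le3b$. Suppose the anchors are $(a,b)$-good for $v$. With probability at least $1-e^{-3\ell}$, Step$(w,b)$ returns $[A^{-\top}(v+\mathbf f')]$, where $\mathbf f'\perp v$ and*
$$\|\mathbf f'+T^{(h)}\bar{\mathbf e}(v)\|\le\ell^3b/K.$$
*Moreover, $\|T^{(h)}\bar{\mathbf e}(v)\|\le C(\ell a+b/K)$.*

*Proof.* Write $u=\sqrt{1-z^2/r}\,\bar u+zv/\sqrt r$, so that $z$ and $\bar u$ are independent. Let $\mathcal G$ be the event that the three properties in condition 1 hold and $\sqrt r|\langle\bar u,\mathbf f\rangle|\le\ell b$. By Fact 1(d), $\Pr[\mathcal G^c]\le2b^4/r^2$. On $\mathcal G$,
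$$\sqrt r\langle\hat u,w\rangle=\lambda(z+\Delta),\qquad \Delta=\sqrt r\big(\langle\mathbf e,v\rangle+\langle u,\mathbf f\rangle+\langle\mathbf e,\mathbf f\rangle\big),\tag{1}$$
where $\lambda^{-1}=\|A(u+\mathbf e)\|\,\|A^{-\top}(v+\mathbf f)\|$. We have $\lambda=1+O(1/K)$ and $|\Delta|\le3\ell b\le h/4$.

Put $\lambda_0^{-1}=\|A\bar u\|\,\|A^{-\top}(v+\mathbf f)\|$ and $\Delta_0=\sqrt r(\langle\mathbf e,v\rangle+\langle\bar u,\mathbf f\rangle)$. We compare
$$X=\operatorname{sign}(z)\,\phi\big(\sqrt r\langle\hat u,w\rangle/h\big)\hat u\quad\text{with}\quad X_0=\operatorname{sign}(z)\Big(\frac{\phi(\lambda_0z/h)}{\|A\bar u\|}+\phi'(z/h)\frac{\Delta_0}{h}\Big)A\bar u.$$
The first term of $X_0$ is odd in $z$ and has mean zero. Also $\operatorname{sign}(z)\phi'(z/h)=-|\phi'(z/h)|$ and $\mathbb E\bar u\bar u^\top=P_{v^\perp}/(r-1)$. Hence
$$\mathbb EX_0=-\frac{Z_h\sqrt r}{r-1}\,A\big(\mathbf f+T^{(h)}\bar{\mathbf e}(v)\big).\tag{2}$$

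On $\mathcal G$, both $X$ and $X_0$ vanish unless $|z|\le2h$. In that case $\|u+\mathbf e-\bar u\|\le CK^{-2}r^{-1/2}$, so
$$\|\hat u-[A\bar u]\|+|\lambda-\lambda_0|\le CK^{-2}r^{-1/2},\qquad|\Delta-\Delta_0|\le Cb/K^2.$$
It follows that $\lambda(z+\Delta)/h=\lambda_0z/h+\Delta_0/h+O(\ell/K^2)$, with $|\Delta_0/h|\le2\ell/K$. Since $\phi'$ is bounded and Lipschitz, Taylor's theorem gives
$$X-X_0=\chi A\bar u+Y,\qquad|\chi|\le C\ell^2K^{-2},\qquad\|Y\|\le CK^{-2}r^{-1/2}.$$
The event $|z|\le2h$ has probability $O(h)$ and is independent of $\bar u$. For every unit $x$, $\mathbb E|\langle A\bar u,x\rangle|\le Cr^{-1/2}$. Testing against $x$ gives
$$\|\mathbb E[(X-X_0)1_{\mathcal G}]\|\le C\ell^2b/(K\sqrt r).$$
By Cauchy–Schwarz, the contribution of $\mathcal G^c$ is at most $C(\sqrt r/h)(b^2/r)=Cb/(K\sqrt r)$. The same split, applied to the definition of $T^{(h)}\bar{\mathbf e}(v)$, bounds its norm by $C\ell a+Cb/K$.

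Next replace $\operatorname{sign}(z)$ by $s$ in $X$. For fixed unit $x$, on $\mathcal G\cap\{|z|\le2h\}$ we have $|\langle\hat u,x\rangle|\le\ell/\sqrt r$ outside an event of probability $e^{-4\ell}$. By condition 2, the mean changes by $O(\ell b/(K\sqrt r))$.

Each summand of Step is nonzero with probability $O(h)$. By Fact 2, with probability at least $1-e^{-3\ell}$ the query cap is not reached, and the increment is within
$$C\beta^{-1}\sqrt r\,\big(\sqrt{h\ell/N}+\ell/N\big)\le C\ell b/K$$
of its mean. By (2), the increment is then $-A(\mathbf f+T^{(h)}\bar{\mathbf e}(v))+O(\ell^2b/K)$.

Finally, $\|A^{-\top}(v+\mathbf f)\|A^\top A=I+O(1/K)$. So the output is $[A^{-\top}(v-T^{(h)}\bar{\mathbf e}(v)+\zeta)]$ with $\|\zeta\|\le C\ell^2b/K$. Dividing the inner vector by $1+\langle\zeta,v\rangle$ proves the claim. ∎

**Lemma 2.** *Let $A=I$, $1/m\le\rho\le K^{-3}$ and $a\le\min\{\rho/\ell^2,K^{-4}r^{-1/2}\}$. If the anchors are $(a,\rho)$-good for $v$, then with probability at least $1-e^{-2\ell}$, Locate$(\rho)$ returns $[v+\mathbf f]$ with $\mathbf f\perp v$ and $\|\mathbf f\|\le\rho$.*

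*Proof.* Conditions 1 and 2 and Fact 1(b,d) give $\mathbb E[s\hat u]=\mu v+O(\ell K^{-4}r^{-1/2})$, with $\mu\ge cr^{-1/2}$. By Fact 2, the initial average of $y_i\hat u_i/\beta$ is within $C\sqrt{\ell/(K^7r)}$ of this mean. So the initial error is at most $K^{-3}$. By Lemma 1, a step with parameter $b$ leaves error at most $C\ell a+C\ell^3b/K\le b/2$. There are fewer than $\ell$ steps. ∎

We also need a slower estimate that uses no anchors. For a set $I_0$ of $\lceil\ell^2/(\beta^4\gamma^2)\rceil$ *calibration rows*, define $\hat g_{tt}=1$ and
$$\hat g_{st}=\sin\Big(\frac{\pi}{2\beta^2|I_0|}\sum_{i\in I_0}M_{is}M_{it}\Big)\qquad(s\ne t).$$
To *embed* $k$ columns, take a positive semidefinite matrix of rank at most $r$ nearest to $(\hat g_{st})$ in Frobenius norm. Factor it as $\tilde V\tilde V^\top$ with $\tilde V\in\mathbb R^{k\times r}$.

**Lemma 3.** *Each $\hat g_{st}$ is within $\gamma$ of $\langle v_s,v_t\rangle$, except with probability $e^{-4\ell}$. Suppose this holds for all pairs among $k$ columns with latent matrix $V_0$. After an orthogonal change of latent coordinates,*
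$$\|\tilde V-V_0\|_F^2\le C\min\{\sqrt r\,k\gamma,\ k^2\gamma^2/\sigma_r(V_0)^2\}.$$

*Proof.* By Fact 1(b), $\mathbb EM_{is}M_{it}=\beta^2(1-2\theta(v_s,v_t)/\pi)$, and Hoeffding's inequality gives the first claim. Then $\|\tilde V\tilde V^\top-V_0V_0^\top\|_F\le2k\gamma$, and Fact 4 applies. ∎

### 3.2 Arbitrary Columns

With arbitrary columns we cannot hope to estimate $u_i$. Instead, we keep a dictionary $J$ of columns and give row $i$ a *random* feature vector $x_i$ consistent with its signs on $J$. A posterior sample has the prior as its marginal law. So these features are nearly uniform on the sphere, however degenerate $J$ is, and Locate can use them.

This sampling is tractable when the signs on $J$ are clean. To clean them, every row runs a noise-tolerant perceptron in the spirit of [Byl94], trained on a second list $H$ of columns. Set
$$\epsilon_1=\frac{\epsilon}{K^3},\quad J_*=\Big\lceil\frac{Kr\ell}{\epsilon_1}\Big\rceil,\quad p=\frac{\epsilon_1^4}{\ell r^2J_*},\quad H_*=\Big\lceil\frac{\ell r}{\beta^2p^4}\Big\rceil,\quad\gamma=\frac1{8H_*},\quad N_*=\Big\lceil\frac{\ell^2}{\beta^2p^2}\Big\rceil.$$
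Reserve the calibration rows and $J_*+H_*$ further disjoint *pools*. A pool contains the anchors for Locate$(\epsilon_1)$ and $N_*$ test rows. The *test error* of a prediction $(\hat s_i)$ for column $t$ is $\frac12-\frac1{2\beta N_*}\sum\hat s_iM_{it}$, summed over the current test rows.

> **Algorithm 2: Life-Long Completion of Arbitrary Columns**
>
> **Initialize:** $J=H=\emptyset$. Draw every $x_i$ uniformly from $\mathbb S$.
>
> **For** each column $t$:
> 1. Compute $w_t=$ Locate$(\epsilon_1)$ on the current pool, with $\hat u_i=x_i$. Output $\operatorname{sign}\langle x_i,w_t\rangle$ for all $i$.
> 2. With probability $1/N_*$, compute the test error of this output. Unless it was computed and exceeds $\epsilon/4$, go to the next column.
> 3. Read the column in full. Put $\hat s_{it}=\operatorname{sign}\sum_{s\in H}c_{is}\hat g_{st}$, with $\operatorname{sign}0=1$. If $\eta=0$, put $\hat s_{it}=M_{it}$ instead.
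> 4. If $(\hat s_{it})_i$ has test error above $2p$, add $t$ to $H$ and set $c_{it}=M_{it}/\beta-\hat s_{it}$.
> 5. Otherwise add $t$ to $J$ and embed $J$. Redraw each $x_i$ uniformly from $\{x\in\mathbb S:\hat s_{is}\langle x,\tilde v_s\rangle\ge0\text{ for all }s\in J\}$.
> 6. Move to the next pool.

In line 5, we sample the corresponding convex subset of the unit ball to total variation error $\gamma$ (Fact 5), and normalize. If this set contains no ball of radius $\gamma/2$, then $x_i$ is arbitrary.

#### 3.2.1 Recovery Guarantee

**Theorem 4 (Robust Recovery for Arbitrary Columns).** *Let $v_1,\dots,v_n$ be any fixed unit vectors and $0<\epsilon<1$. There is $P=(r\ell/(\beta\epsilon))^{O(1)}$ such that, if $m\ge P$, the following holds with probability at least $1-\delta$. Algorithm 2 runs in polynomial time, makes*
$$\tilde O(rn/\beta^2)+Pm$$
*queries, and completes all but $P$ columns with at most $\epsilon m$ wrong signs each. If $\eta=0$, it reads only $\tilde O(r/\epsilon)$ columns in full.*

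*Proof of Theorem 4.* Assume all $\hat g_{st}$ are $\gamma$-accurate. An *epoch* is the lifetime of a pool. At the start of an epoch, condition on the calibration rows, the earlier pools and the earlier coins of line 2. This fixes $J$, $H$ and $\hat g$. All remaining rows, with their stored data, are independent copies of one *generic row*. The *true error* of a prediction rule is its error probability on a generic row.

We prove by induction over epochs that $|J|<J_*$, that $|H|<H_*$, and that each stored column $\hat s_{\cdot t}$ with $t\in J$ has true error at most $3p$. The hyperplanes $v_t^\perp$, $t\in J$, cut $\mathbb S$ into cells. Let $x^*$ be uniform in the cell of the generic row's vector $u$. Then $x^*$ is uniform on $\mathbb S$.

**Lemma 5.** *Under the induction hypothesis, in the coordinates of Lemma 3, the generic feature $x$ can be coupled with $x^*$ so that $\Pr[x\ne x^*]\le\epsilon_1^4/r^2$.*

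*Proof.* Lemma 3 gives $\|\tilde v_t-v_t\|^2\le C\sqrt rJ_*\gamma\le p^2$ for $t\in J$. So the sign patterns of $u$ under $(v_t)$ and $(\tilde v_t)$ differ with probability $\vartheta\le J_*p$. Except with probability $CJ_*p$, the stored pattern equals the latter pattern, and $|\langle u,[\tilde v_t]\rangle|\ge\gamma$ for all $t\in J$. The sampled set then contains the ball of radius $\gamma/2$ around $u/2$.

It remains to compare exact sampling in the two partitions. Let $D_\sigma$ and $D'_\sigma$ be their cells with pattern $\sigma$, and let $|\cdot|$ be normalized measure. The two joint laws of $u$ and its sample have overlap at least
$$\sum_\sigma\frac{|D_\sigma\cap D'_\sigma|^2}{\max(|D_\sigma|,|D'_\sigma|)}\ge\sum_\sigma\big(2|D_\sigma\cap D'_\sigma|-|D_\sigma\cup D'_\sigma|\big)=1-3\vartheta.$$
The total coupling error is at most $CJ_*p\le\epsilon_1^4/r^2$. ∎

Put $d_J(v)=\Pr[\operatorname{sign}\langle x^*,v\rangle\ne\operatorname{sign}\langle u,v\rangle]$. Suppose $d_J(v_t)\le\epsilon_1/K$. Then the anchors are $(0,\epsilon_1)$-good for $v_t$, with $x^*$ as the latent vector, $\mathbf e=0$, and $s=S_{it}$. By Lemma 2, the output has true error at most $3\epsilon_1$.

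By Hoeffding's inequality, every test error is within $p$ of the true error. Likewise, the fraction of mistakes on unreserved rows is within $\epsilon/4$ of the true error. We take a union bound for these three statements over all later columns, evaluated with the state of the current epoch. Consequently:

- a column read in full has $d_J(v_t)>\epsilon_1/K$;
- if it joins $J$, then $\hat s_{\cdot t}$ has true error at most $3p$;
- if it joins $H$, then $\hat s_{\cdot t}$ has true error at least $p$.

We bound $|J|$ by information gain, as in query by committee [FSST97]. Let $q$ be the probability that $\langle u,v_t\rangle>0$ given the cell of $u$. Then $d_J(v_t)=2\,\mathbb Eq(1-q)$. Binary entropy is at least $4q(1-q)$ bits. So adding $t$ to $J$ raises the entropy of the cell by more than $2\epsilon_1/K$. By Fact 1(e), this entropy never exceeds $r\ell$. Hence $|J|<J_*$.

To bound $|H|$, let $W=\sum_{s\in H}c_sv_s$ for the generic row, and let $\Phi=\mathbb E\|W-Ru\|^2$. When $t$ joins $H$, the coefficient $c_t$ has magnitude at most $2/\beta$ and conditional mean $S_t-\hat s_t$. On a mistake, this mean is $2S_t$, and $S_t\langle W,v_t\rangle\le2H_*\gamma/\beta=1/(4\beta)$. So the change in $\Phi$ is at most
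$$5/\beta^2-4R\,\mathbb E\big[|\langle u,v_t\rangle|\,1_{\hat s_t\ne S_t}\big].$$
Mistakes have probability at least $p$, so Fact 1(a) bounds the last expectation below by $c_1p^2/\sqrt r$. Choose $R=2\sqrt r/(c_1p^2\beta^2)$. Then $\Phi$ starts at $R^2$ and falls by at least $3/\beta^2$ per update. Hence $|H|\le Cr/(\beta^2p^4)<H_*$, which completes the induction.

A column whose output has true error above $\epsilon/2$ ends the epoch if it is tested. Except with probability $e^{-\ell}$, an epoch therefore contains at most $\ell N_*$ such columns. For a suitable $P$, the reserved rows number at most $\epsilon m/4$. Every other column then has at most $\epsilon m$ mistakes.

Line 1 costs $\tilde O(r/\beta^2)$ per column. By a Chernoff bound, the tests cost at most $2n+C\ell N_*$ in total. Fewer than $J_*+H_*$ columns are read in full, and $H$ stays empty if $\eta=0$. There are at most $n$ epochs, so the failure probabilities sum to less than $\delta$. ∎

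With *known* uniform features, one halfspace takes $\tilde\Theta(r\beta^{-2}\log(1/\epsilon))$ labels [YZ17]. Theorem 4 attains this cost up to logarithmic factors without observing any feature. Like [BZ16], it assumes nothing about the row space. Incoherence of the column space alone would not suffice: for rows on a circle, a column that is positive on a random short arc takes $\Omega(1/\epsilon)$ queries to learn [Das05].

### 3.3 Random Columns

Exact recovery from nearly linearly many queries calls for accuracy about $1/N$ from $N$ anchors, whereas Lemma 3 gives about $N^{-1/2}$. We close this gap by letting rows and columns refine each other.

A *row locator* is a rule that queries a row in a fixed set of anchor columns and returns a point of $\mathbb S$. Column locators are defined symmetrically. Given a column locator $\mathcal C$ and a row locator $\mathcal R$, we form a new column locator Refine$(\mathcal C,\mathcal R)$. It runs $\mathcal C$, and then runs Step$(\cdot,b)$ against the next $N$ unused rows, positioned by $\mathcal R$. The row locator Refine$(\mathcal R,\mathcal C)$ is symmetric and uses the next $N$ arriving columns. Fresh data in each round is a standard device in alternating minimization [JNS13].

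> **Algorithm 3: Life-Long Completion of Random Columns**
>
> Split the rows into halves. Run two copies, each taking anchors from one half and producing output for the other.
>
> **Warm-up:** Read and output the first $t_0$ columns. Build $\mathcal R,\mathcal C$ as in Lemma 11. Set $\rho=\rho_0:=K^{-4}r^{-1/2}$. Throughout, $b=\ell^7\rho$ and $h=Kb$.
>
> **Stage** (repeat while enough unused anchor rows remain):
> 1. Set $\mathcal R_0=\mathcal R$. For $j=1,\dots,\ell$, set $\mathcal C_j=$ Refine$(\mathcal C,\mathcal R_{j-1})$ and $\mathcal R_j=$ Refine$(\mathcal R,\mathcal C_j)$.
> 2. Replace $(\mathcal R,\mathcal C,\rho)$ by $(\mathcal R_\ell,\ $Refine$(\mathcal C,\mathcal R_\ell),\ \rho/2)$.
>
> **Output** for each arriving column: compute $\hat u_i,\hat v_t$ with the current $\mathcal R,\mathcal C$. If $\sqrt r|\langle\hat u_i,\hat v_t\rangle|>h$, output $\operatorname{sign}\langle\hat u_i,\hat v_t\rangle$. Otherwise query and output $M_{it}$.

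The algorithm makes a single pass. When an anchor column arrives, it is located at once, and every unused row adds the corresponding term to its own Step sum. After the warm-up, a column takes $\tilde O(mr)$ operations.

#### 3.3.1 Upper Bound

**Theorem 6 (Exact Recovery for Random Columns).** *Let the $v_t$ be independent and uniform on $\mathbb S$. There are $t_0=\tilde O(r^{3/2}/\beta^2)$ and $m_0=\tilde O(r^2/\beta^4)$ such that, if $m\ge m_0$, the following holds with probability at least $1-\delta$. In every column $t>t_0$, Algorithm 3 makes*
$$\tilde O\Big(\frac1{\beta^2}\Big(r+\frac{mr}{t}\Big)\Big)$$
*queries and outputs the correct sign of every entry it does not query. In particular, if $\eta=0$, it recovers $S$ exactly from $\tilde O(r^{3/2}m+rn)$ queries.*

*Proof of Theorem 6.* Lemma 1 shows that errors propagate approximately by $-T$, so we begin with the spectrum of $T$. Let $\mathcal L$ be the space of *linear fields* $u\mapsto P_{u^\perp}Bu$. These are the first-order effects of changing the frame. Let $\Pi$ be the $L^2$ projection onto $\mathcal L$.

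**Lemma 7 (Spectral Gap).** *The operator $T$ is self-adjoint on square-integrable tangent fields. It preserves $\mathcal L$, and $T^2=I$ there. If $g\perp\mathcal L$, then $\|Tg\|_2\le\frac3{r+1}\|g\|_2$.*

*Proof.* For a uniformly random orthonormal pair $(u,v)$,
$$\langle Tg,g'\rangle=(r-1)\,\mathbb E\,\langle g(u),v\rangle\langle u,g'(v)\rangle.$$
This form is symmetric, and it is bounded by Cauchy–Schwarz. Directly from its definition, $T$ sends the linear field of $B$ to that of $B^\top$.

By density, take $g\perp\mathcal L$ smooth. Write $g=\nabla Y+g_0$ with $g_0$ divergence-free (the Helmholtz decomposition). Symmetric matrices give gradients of quadratics, and skew matrices give divergence-free fields. So both parts of $g$ are orthogonal to $\mathcal L$.

Let $\mathcal FY(v)=\mathbb E_{u\perp v}Y(u)$. For $x\perp v$, the rotation generated by $xv^\top-vx^\top$ moves $v$ with velocity $x$, and moves $u\perp v$ with velocity $-\langle x,u\rangle v$. Differentiating $\mathcal FY$ along this rotation gives
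$$T\nabla Y=-(r-1)\nabla\mathcal FY.$$
The function $Y$ has no harmonic of degree two, and gradients of harmonics of different degrees are orthogonal. Fact 3 gives $\|T\nabla Y\|_2\le\frac3{r+1}\|\nabla Y\|_2$.

For $g_0$, note that $\operatorname{div}(\langle x,u\rangle g_0)=\langle x,g_0\rangle$. Apply the divergence theorem on the two hemispheres bounded by $v^\perp$ and subtract. With $\mu$ from Fact 1(b), this gives
$$Tg_0(v)=-\mu^{-1}P_{v^\perp}\,\mathbb E_u[\operatorname{sign}\langle u,v\rangle\,g_0(u)].$$
Since $\mathbb E\langle g_0(u),Bu\rangle=0$ for every $B$, the coordinates of $g_0$ have no harmonic of degree one. Fact 3 gives $\|Tg_0\|_2\le\|g_0\|_2/(r+1)$. Finally, $T$ preserves gradients and is self-adjoint, so $Tg_0\perp T\nabla Y$. ∎

To get every entry right, we need control of high moments. The next lemma is proved in Appendix A.

**Lemma 8.** *For every tangent field $g$:*

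*(a) $\|T_\tau g\|_\ell\le\ell\|g\|_\ell$. The field $\Pi g$ has a matrix $B$ with $\|B\|_F\le2\sqrt r\|g\|_2$ and $\|Bu\|_\ell\le\ell\|g\|_2$.*

*(b) For $j\ge1$, $\|T^{2j}g-\Pi g\|_\ell\le Cr^{(3-j)/2}\|g\|_\ell$ and $\|T^{2j}g\|_\ell\le\ell^4\|g\|_\ell$.*

*(c) If $|\tau|,|\tau'|\le\omega\le1/r$, then $\|T_\tau T_{\tau'}g-T^2g\|_\ell\le Cr\omega\|g\|_\ell$.*

We always condition on the data used to build the current locators. A row or column not used in building them is *fresh*. A row locator has *error $\mathbf e$ in frame $A$* if $\mathbf e\perp u$ is a function of a fresh row's latent vector and noise, and the output is $[A(u+\mathbf e)]$ except with some *failure probability*. Column locators use $[A^{-\top}(v+\mathbf f)]$. Frames appear only in the analysis.

Below, all failure probabilities are at most $e^{-\ell/2}$, and $\|A^{\pm1}-I\|\le1/K$. We verify both conditions at the end. Also $b\ge1/m$ in every stage, since $N\le m$.

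Suppose $\|\mathbf e\|_\ell\le a\le1$. By Markov's inequality, $\|\mathbf e\|\le3a$ except with probability $e^{-\ell}$. For an independent uniform $v$, Fact 1(d) gives
$$\Pr\big[\|\mathbf e\|\le3a,\ \sqrt r|\langle\mathbf e,v\rangle|>\ell a\big]\le e^{-4\ell}.$$
A second use of Markov's inequality yields:

$(*)$ *For all $v$ outside a set of measure $e^{-\ell}$, fresh rows positioned by this locator are $(a,b)$-good for $v$, for every $b\ge1/m$.*

**Lemma 9.** *Let $1/m\le b\le K^{-3}r^{-1/2}$, and let $\mathcal R,\mathcal C$ have errors with $\|\mathbf e\|_\ell,\|\mathbf f\|_\ell\le b$. With probability at least $1-e^{-\ell}$ over its new anchors, Refine$(\mathcal C,\mathcal R)$ has error $-T^{(h)}\bar{\mathbf e}(v)+\zeta$, where $\|\zeta\|\le\ell^3b/K$. Its failure probability exceeds that of $\mathcal C$ by at most $3e^{-\ell}$. The same holds with rows and columns exchanged.*

*Proof.* The fresh column and its starting estimate are independent of the new anchors. Lemma 1 applies with $a=b$ unless $\mathcal C$ fails, $\|\mathbf f\|>3b$, or $v$ is excluded by $(*)$. By Markov's inequality, with probability at least $1-e^{-\ell}$ over the anchors, the conditional probability that Lemma 1 applies but its conclusion fails is at most $e^{-\ell}$. On all failures, define $\zeta=0$. ∎

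**Lemma 10 (One Stage).** *Suppose $\|\mathbf e\|_\ell,\|\mathbf f\|_\ell\le\rho\le\rho_0$ in frame $A$. With probability at least $1-3\ell e^{-\ell}$, the locators produced by a stage have errors of $L^\ell$ norm at most $\rho/2$ in a frame $A(I+B)$, where $\|B\|_F\le2\sqrt r\rho$. Their failure probabilities grow by at most $Ce^{-\ell}$.*

*Proof.* Put $\kappa=\ell^3b/K=\rho/\ell^{10}$. Let $\mathbf e_j,\mathbf f_j$ be the errors of $\mathcal R_j,\mathcal C_j$, with $\mathbf e_0=\mathbf e$. We show by induction that $\|\mathbf e_j\|_\ell\le2\ell^4\rho$.

If this holds for $j-1$, Lemmas 9 and 8(a) give $\|\mathbf f_j\|_\ell\le3\ell^5\rho\le b$. Apply Lemma 9 again, and then Lemma 8(c) with $\omega=h/\sqrt r$, for which $r\omega\le K^{-2}$. We obtain
$$\|\mathbf e_j-T^2\bar{\mathbf e}_{j-1}\|_\ell\le(\ell+1)\kappa+Cb/K^2\le2\ell\kappa.$$
Conditional expectation does not increase this norm. Unrolling the recursion with Lemma 8(b) gives
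$$\|\mathbf e_j-T^{2j}\bar{\mathbf e}_0\|_\ell\le j\ell^4\cdot2\ell\kappa\le2\rho/\ell^4,$$
which continues the induction.

At $j=\ell$, Lemma 8(b) gives $\mathbf e_\ell=P_{u^\perp}Bu+\zeta$ with $\|\zeta\|_\ell\le3\rho/\ell^4$, where $B$ is the matrix of $\Pi\bar{\mathbf e}_0$. We absorb $B$ into the frame:
$$u+\mathbf e_\ell=(I+B)(u+y),\qquad y=(I+B)^{-1}\big(\zeta-\langle u,Bu\rangle u\big).$$
Here $\|B\|\le2K^{-4}$ and $\|P_{u^\perp}y\|\le2\|\zeta\|+2\|B\|\|Bu\|$. Also $|\langle y,u\rangle|\le1/2$ except with probability $e^{-\ell}$. On that exceptional event we declare failure and set the error to zero. Otherwise the new error is $P_{u^\perp}y/(1+\langle y,u\rangle)$. Its $L^\ell$ norm is at most $\rho/\ell^3$.

In the new frame, $\mathcal C$ represents $v$ by $(I+B^\top)(v+\mathbf f)$. After the same normalization, Fact 1(d) bounds its error by $C\ell\rho\le b$ in $L^\ell$. Lemmas 9 and 8(a) then bound the error of Refine$(\mathcal C,\mathcal R_\ell)$ by $\rho/\ell^2+\kappa\le\rho/2$. Each new locator is an old one followed by a single Step, which gives the claim about failure probabilities. ∎

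**Lemma 11 (Warm-Up).** *From $t_0=\tilde O(r^{3/2}/\beta^2)$ columns and $\tilde O(r^2/\beta^4)$ rows, we can build locators $\mathcal R,\mathcal C$ that make $\tilde O(r/\beta^2)$ queries each. With probability at least $1-Ce^{-\ell}$, after an orthogonal change of coordinates, they have errors at most $\rho_0$ in frame $I$ and failure probabilities at most $Ce^{-\ell}$.*

*Proof.* Put $a=\rho_0/\ell^4$ and $\gamma=a/(\ell\sqrt r)$, so that $|I_0|=\tilde O(r^2/\beta^4)$. Embed the first $k=\ell^2r$ columns. By Fact 2, $\sigma_r(V_0)^2\ge\ell^2/2$. Lemma 3 gives $\|\tilde V-V_0\|_F\le C\ell r\gamma\le1$, and hence $\|\tilde V^\dagger\|\le2/\ell$.

For a fresh column $v$, let $\hat g$ collect its estimated inner products with these $k$ columns. Then
$$\tilde V^\dagger\hat g-v=\tilde V^\dagger(V_0-\tilde V)v+\tilde V^\dagger(\hat g-V_0v).$$
By Fact 1(d) and Lemma 3, the norm is at most $C\sqrt{\ell r}\,\gamma\le a/2$, except with probability $e^{-2\ell}$. So $[\tilde V^\dagger\hat g]$ is a column locator with error at most $a$.

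Let $\mathcal R$ be Locate$(\rho_0/\ell^2)$ against fresh columns positioned in this way. Let $\mathcal C$ be Locate$(\rho_0)$ against fresh rows positioned by $\mathcal R$. Statement $(*)$ and Lemma 2 give the error bounds. For each of the three locators, Markov's inequality converts the failure bound $e^{-2\ell}$ into a conditional bound $e^{-\ell}$, as in Lemma 9. ∎

We can now finish the proof. There are fewer than $\ell$ stages, so failure probabilities stay below $C\ell e^{-\ell}\le e^{-\ell/2}$. The matrices $B$ have norms summing to at most $4\sqrt r\rho_0=4K^{-4}$, so all frames satisfy $\|A^{\pm1}-I\|\le1/K$.

A stage at accuracy $\rho$ uses $\tilde O(r/(\beta^2\rho))$ rows and columns, and these numbers grow geometrically. Choose $m_0$ so that the warm-up uses at most $m/4$ rows. When column $t$ arrives, either a stage is still running or the anchor rows are exhausted. In both cases,
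$$\rho=\tilde O\big(r/(\beta^2\min\{t,m\})\big).$$

Consider a fresh row and a fresh column with errors at most $b$ in $L^\ell$. They are conditionally independent. So, except with probability $Ce^{-\ell/2}$, identity (1) holds for them with $|\Delta|\le h/4$. We take a union bound over all pairs examined by the algorithm.

If $\sqrt r|\langle\hat u_i,\hat v_t\rangle|>h$, the predicted sign is then correct. Otherwise $\sqrt r|\langle u_i,v_t\rangle|\le2h$. By Fact 1(a) and a Chernoff bound, at most $C(hm+\ell)$ rows satisfy this last inequality. This bounds both the output queries and the queries made by row Steps in column $t$. The column locators add $\tilde O(r/\beta^2)$ queries. Substituting $h=K\ell^7\rho$ proves the bound for column $t$, and summing over $t$ gives the total. ∎

The term $r^{3/2}m$ comes only from completing the warm-up columns on arrival. Suppose $\eta=0$, $n\ge2t_0$, and columns may be processed in any order. Building the initial locators takes only $t_0|I_0|+\tilde O(rm)$ queries. Two runs with disjoint warm-up columns then recover $S$ from $\tilde O(r(m+n)+r^{7/2})$ queries.

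| Observation | Uniform samples or a full column | Adaptive entries |
|---|---|---|
| Real entries | $O(\mu_0r\log(r/\delta))$ [BZ16] | the same bound applies |
| Signs | $\Omega(m)$ (Theorem 12) | $\tilde\Theta(r)$ (Theorems 6 and 12) |

*Table 1: Long-run queries per column for exact recovery without noise. Here $\mu_0$ is the incoherence of the column space.*

We compare Theorem 6 with earlier work. The standard theory of one-bit completion is passive and adds smooth noise before quantization [DPBW14, CZ13]. Counting sign patterns gives passive generalization bounds, but no efficient algorithm [SAJ04]. Spectral methods estimate latent inner products from a fully observed geometric graph [LS23, FZ26, MM26].

The geometric argument closest to ours is in [GM26, Appendix C]. It uses pairs near the threshold to control displacements up to rotation, given the whole graph. Jamieson and Nowak [JN11] studied a related question about adaptive distance comparisons. We know of no earlier near-linear query bound for exact sign completion with both factors hidden and $r\ge3$.

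#### 3.3.2 Lower Bound

**Theorem 12 (Lower Bounds on Sample Complexity).** *Let $\eta=0$ and $m\ge200r$. In (a) and (b), the columns are independent and uniform.*

*(a) For every life-long algorithm, the expected number of queries plus mistakes in column $t$ is at least $c\,(r\log(m/r)+m\min\{1,r/t\})$.*

*(b) Suppose an algorithm selects its samples in each column before seeing any of them, and may then read that column in full. If it recovers $S$ with probability at least $1/2$, it makes $\Omega(mn)$ queries in expectation.*

*(c) No algorithm making at most $mn/10$ queries recovers $S$ with probability $1/2$ for every fixed sequence of columns.*

*Proof.* Condition on $U$, the other columns and the algorithm's coins. Let $\mathcal E$ be an event on which the output for column $t$ takes one of $D$ values and has at most $k$ mistakes. Take two independent choices $v,v'$ of this column. With conditional probability at least $\Pr[\mathcal E\mid\cdot]^2/D$, both lie in $\mathcal E$ and give the same output. Their sign vectors then differ in at most $2k$ places.

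Given only $v,v'$, the number $X$ of differences is binomial with parameters $m$ and $\theta(v,v')/\pi$. Jensen's inequality and Fact 1(c) give
$$\Pr[\mathcal E]^2\le D4^k\,\mathbb E2^{-X}\le D4^k\,\mathbb Ee^{-m\theta(v,v')/(2\pi)}\le D4^k(2\pi r/m)^{r-1}.\tag{3}$$

For (a), let $k=\lfloor\frac{r-1}6\log_2\frac m{2\pi r}\rfloor$, and let $\mathcal E$ be the event that queries plus mistakes total at most $k$. Then $D\le2^k$, and (3) gives $\Pr[\mathcal E]\le1/2$. This proves the first term.

For the second term, reveal $v_1,\dots,v_t$ and all earlier columns. The entries of column $t$ are then independent. Let $q_i$ be the conditional probability that $S_{it}=1$. Whether row $i$ is queried, and its prediction if it is not, are independent of $S_{it}$. So its expected cost is at least
$$\mathbb Eq_i(1-q_i)=\mathbb E\,\theta(u,u')/(2\pi),$$
where $u'$ is uniform in the cell of $u$ cut out by $v_1,\dots,v_{t-1}$. By Fact 1(c), $\Pr[\theta(u,u')\le\alpha]$ is at most $\alpha^{r-1}$ times the number of cells. By Fact 1(e), this is at most $1/2$ for $\alpha=(r-1)/(6\max\{t,r\})$. Summing over rows proves (a).

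For (b), let $\mathcal E$ be the event that column $t$ is completed exactly from at most $m/200$ samples, without a full read. Fact 1(e) bounds $D$, and (3) with $k=0$ gives $\Pr[\mathcal E]^2\le2(9\pi/200)^{r-1}\le1/16$. So each column costs at least $m/200$ with probability at least $1/4$.

For (c), let all columns equal $v$, except for one at a uniformly random position, which makes angle $\pi/m$ with $v$. In that column, each sign differs from the common column independently with probability $1/m$. These differences are independent of the common column.

Run the algorithm on the matrix with no differences. Its queries meet an actual difference with probability at most $1/10$. If they meet none, its output on the actual matrix is the same. Any fixed pattern of differences has probability at most $1/e$. So the success probability, averaged over the position, is at most $1/10+1/e<1/2$. ∎

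## 4 Conclusions

For sign observations, adaptivity reduces the long-run cost of completing a column exactly from $\Omega(m)$ to $\tilde O(r)$. The same query rate gives approximate recovery under classification noise, even for arbitrary columns.

The proofs use the rotational symmetry of the row factors and a known, constant flip probability. Log-concave factors and Massart noise remain open. The logarithmic powers and the degree of $P$ are large, and the online warm-up in Theorem 6 exceeds the lower bound by a factor of about $\sqrt r$.

## A High Moments of the Propagation Operator

*Proof of Lemma 8.* **Part (a).** For a scalar random variable $\chi$, $\|\mathbb E\chi\bar u\|\le(\mathbb E\chi^2/(r-1))^{1/2}$. Hence $\|T_\tau g\|_\ell\le\sqrt r\,\|\langle g(u),v\rangle\|_\ell$, where $(u,v)$ is a uniform pair with inner product $\tau$. Given $u$, the component of $v$ in $u^\perp$ has uniform direction. Fact 1(d) gives the bound $C\sqrt\ell\,\|g\|_\ell$.

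We may take $B$ traceless. Then
$$\|\Pi g\|_2^2=\frac{\|B\|_F^2}{r}-\frac{2\|(B+B^\top)/2\|_F^2}{r(r+2)}\ge\frac{\|B\|_F^2}{r+2}.$$
This bounds $\|B\|_F$, and Fact 1(d) bounds $\|Bu\|_\ell$.

**A formula for two steps.** Fix $x\in\mathbb S$. Draw $y$ uniformly subject to $\langle x,y\rangle=\tau$, and then $x'$ uniformly subject to $\langle y,x'\rangle=\tau'$. Then
$$s':=\langle x,x'\rangle=\tau\tau'+\sqrt{(1-\tau^2)(1-\tau'^2)}\;s,$$
where $s$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. Its density is $\psi(s)=c_r(1-s^2)^{(r-4)/2}$, with $c_r\le C\sqrt r$. The definitions give
$$T_\tau T_{\tau'}g(x)=(r-1)^2\,\mathbb E[s\,P_{x^\perp}yy^\top g(x')].$$

Let $Q$ project onto $\{x,x'\}^\perp$. Given $x'$, the vector $y_0=y-Qy$ is determined, and $Qy$ has uniform direction. Explicitly,
$$\|y_0\|^2=\frac{\tau^2+\tau'^2-2s'\tau\tau'}{1-s'^2},\qquad\mathbb E[yy^\top\mid x']=y_0y_0^\top+\frac{1-\|y_0\|^2}{r-2}\,Q.$$
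Therefore
$$\Big\|T_\tau T_{\tau'}g(x)-\frac{(r-1)^2}{r-2}\,\mathbb E[s\,Qg(x')]\Big\|\le r^2\,\mathbb E\big[\|y_0\|^2\|g(x')\|\big].\tag{4}$$
We use one consequence of Jensen's inequality repeatedly. If an operator is dominated pointwise by a nonnegative kernel depending only on $\langle x,x'\rangle$, then its norm on $L^\ell$ is at most the mass of that kernel.

**Part (b).** For $\tau=\tau'=0$, formula (4) gives $\|T^2g(x)\|\le2r\,\mathbb E\|g(x')\|$. Here $x'$ has density at most $C(1-s^2)^{-1/2}$ relative to the uniform measure. For a small absolute constant $\alpha$ and all $r\ge3$,
$$\Pr[1-s^2<\alpha]\le C\sqrt r\,\alpha^{(r-2)/2}\le1/(2r^2).$$
Splitting the kernel along this event yields
$$\|T^2g\|_\ell\le r^{-1}\|g\|_\ell+Cr\|g\|_2.$$
Iterate this inequality from $g-\Pi g$, whose $L^\ell$ norm is at most $3\sqrt r\|g\|_\ell$. By Lemma 7 and $(3/(r+1))^2\le r^{-1/2}$,
$$\|T^{2j}g-\Pi g\|_\ell\le\Big(3r^{1/2-j}+Cr\sum_{i=0}^{j-1}r^{-(j-1-i)}r^{-i/2}\Big)\|g\|_\ell\le Cr^{(3-j)/2}\|g\|_\ell.$$
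For $j\ge3$, this and (a) give $\|T^{2j}g\|_\ell\le(\ell+C)\|g\|_\ell$. For $j\le2$, use (a) at most four times.

**Part (c).** Since $|s'-s|\le2\omega^2$, we have $\|y_0\|^2\le\min\{1,8\omega^2/(1-s^2)\}$. For $r\ge5$, $\mathbb E(1-s^2)^{-1}=(r-3)/(r-4)\le2$. For $r=3,4$, direct integration gives $\mathbb E\|y_0\|^2\le C\omega$. In all cases, the kernel on the right of (4) has mass at most $Cr\omega$.

Replacing the factor $s$ by $s'$ in the main term costs $Cr\omega^2$. The result differs from $T^2g(x)$ only in that $\langle x,x'\rangle$ has the law of $s'$ rather than that of $s$. It suffices to show that these laws have total variation distance $O(\omega)$.

Truncate $\psi$ at height $C/\omega$. This removes no mass for $r\ge4$, and mass $O(\omega)$ for $r=3$. The truncated function has variation $O(1/\omega)$ on $\mathbb R$. The map $s\mapsto s'$ moves points by at most $2\omega^2$ and has derivative $1+O(\omega^2)$. It therefore changes the truncated density by $O(\omega)$ in $L^1$. ∎

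## B A Collection of Standard Facts

**Fact 1.** Let $u$ be uniform on $\mathbb S$ and fix $v,v'\in\mathbb S$.

(a) The density of $\sqrt r\langle u,v\rangle$ is even, at most $C$ everywhere, and at least $c$ on $[-1,1]$.

(b) The signs of $\langle u,v\rangle$ and $\langle u,v'\rangle$ differ with probability $\theta(v,v')/\pi$. Also $\mathbb E[\operatorname{sign}\langle u,v\rangle\,u]=\mu v$, where $\mu=\frac{2\,\mathrm{area}(S^{r-2})}{(r-1)\,\mathrm{area}(S^{r-1})}=\Theta(r^{-1/2})$.

(c) $\Pr[\theta(u,v)\le\alpha]\le\alpha^{r-1}$.

(d) For a fixed matrix $B$ and $q\ge2$, $\|Bu\|_q\le C\sqrt{q/r}\,\|B\|_F$. Hence $\|Bu\|\le C\sqrt{\ell/r}\,\|B\|_F$ except with probability $e^{-4\ell}$. The same holds in dimension $r-1$.

(e) For $d\ge r$, any $d$ hyperplanes through the origin cut $\mathbb S$ into at most $2(3d/(r-1))^{r-1}$ cells [Cov65].

**Fact 2 (Concentration).** Let $X_1,\dots,X_N$ be i.i.d. vectors of norm at most $R$, each nonzero with probability at most $q$. Except with probability $e^{-4\ell}$, their average is within $CR(\sqrt{q\ell/N}+\ell/N)$ of its mean [Pin94]. If $V_0$ has $k$ independent rows uniform on $\mathbb S$, then $\sigma_r(V_0)^2\ge k/(2r)$ except with probability $re^{-k/(8r)}$ [Tro12].

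**Fact 3 (Funk–Hecke; [Gro96, Section 3.4]).** Both transforms below act by a scalar on spherical harmonics of degree $k$.

- For $Y\mapsto\mathbb E_{u\perp v}Y(u)$, the scalar is zero for odd $k$. For even $k\ge2$, its magnitude is $\frac{1\cdot3\cdots(k-1)}{(r-1)(r+1)\cdots(r+k-3)}$.
- For $Y\mapsto\mathbb E_u[\operatorname{sign}\langle u,v\rangle Y(u)]$, the scalar is zero for even $k$ and is $\mu$ for $k=1$. For odd $k\ge3$, its magnitude is $\mu\,\frac{1\cdot3\cdots(k-2)}{(r+1)(r+3)\cdots(r+k-2)}$.

**Fact 4 (Alignment).** For $X,Y\in\mathbb R^{k\times r}$ and $D=XX^\top-YY^\top$,
$$\min_{O^\top O=I}\|X-YO\|_F^2\le\min\{\sqrt{2r}\,\|D\|_F,\ 2\|D\|_F^2/\sigma_r(Y)^2\}.$$
The first bound follows from the Powers–Størmer inequality [PS70]. The second is [TBS+16, Lemma 5.4].

**Fact 5 (Sampling [LV06]).** Let a convex subset of the unit ball be cut out by $k$ halfspaces and contain a ball of radius $\gamma/2$. One can sample from it, within total variation distance $\gamma$ of uniform, in time polynomial in $r$, $k$ and $1/\gamma$.
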